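\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1.} {\it #2.}}
\newcommand{\proofof}[1]{\par\medskip\noindent{\bf Proof of Theorem \ref{#1}.}}

\title{Folds Rather Than Depth Govern Piecewise-Smooth Approximation by Fourier Residual Networks\\ with Polynomially Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much depth contributes to the expressive power of Fourier residual networks. We call a layer a fold if it is not a nondecreasing function of the network's scalar state. Consider networks of any depth with $N$ neurons, at most $r\le N$ folds, and weights bounded by $N^b$ for a fixed $b\ge1$. We prove that their largest total variation in one variable is $N^{\Theta(r+\log N)}$, and that their $L^2$ metric entropy at polynomially small scales is $O(N(r+1)\log^3N)$. Depth without folds therefore produces quasi-polynomial, but never exponential, oscillation. We then consider functions of $d$ variables that are $C^m$ away from finitely many $C^s$ graphs. For sufficiently large $b$, the optimal worst-case $L^2$ error is $(N(r+1))^{-\alpha}$ up to logarithmic factors, where $\alpha=\min\{m/d,\,s/(2d-2)\}$. When $r=0$, this rate is attained with bounded amplitudes and without Gibbs overshoot.
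\end{abstract}

\section{Introduction}

Depth serves two purposes in a neural network: i) it sharpens transitions, and ii) it multiplies oscillations. Both effects can be exponential in the number of layers, and estimates that multiply the Lipschitz constants of the layers do not tell them apart. In this work we separate the two for Fourier residual networks \cite{Kammonen,DGM}, which update a scalar state and read the input again in every layer. We call a layer \emph{monotone} if it is a nondecreasing function of the state, and a \emph{fold} otherwise. We ask what can be achieved with a given number of neurons and folds, whatever the depth.

The question comes from the work of Davis, Motamed and Runborg \cite{DMR}. They showed that iterating the monotone layer $y\mapsto y+\pi^{-1}\sin\pi y$ resolves a step with exponential accuracy and no overshoot. Adding one layer of width about $W$, which may be a fold, they obtained the $L^2$ error $O(2^{-L/2}+W^{-m+1/2})$ at depth $L+1$ for piecewise-$C^m$ functions of one variable with one jump. They asked for an extension to several variables, for constructions free of overshoot, and for frequencies independent of the jump locations. Their analysis contains no lower bounds. It thus leaves open whether the monotone depth that works so well on the jump could also accelerate the approximation of the smooth parts.

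For ReLU networks, depth gives exponentially many oscillations \cite{Montufar,Telgarsky} and a capacity roughly proportional to the number of weights times the depth \cite{BMM,BHLM}. It can also double the classical order of approximation \cite{Yarotsky,YZ,LSYZ}. Optimal rates for piecewise-smooth functions, with quantized weights, are given in \cite{PV}. Folding is the familiar device in constructions that exploit depth. Showing that it is \emph{necessary} is a different matter. Restrictions on the benefit of depth are known for networks near the identity \cite{YSJ} or of bounded norm \cite{NN}. Monotone layers need satisfy neither condition: their compositions can expand exponentially, and since the input enters every layer, the output need not be monotone in the input.

We establish three results for networks with $N$ neurons, at most $r\le N$ folds, and weights at most $N^b$, with $b\ge1$ fixed. First, the largest total variation in one variable is $N^{\Theta(r+\log N)}$ (Theorems~\ref{thm:cos} and~\ref{thm:tv}). Second, the $L^2$ metric entropy at polynomially small scales is $O(N(r+\log^2N)\log N)$ (Theorem~\ref{thm:entropy}). For depth $L$, the Lipschitz estimates give only $N^{O(L)}$ and $O(NL\log N)$. Third, for $b$ large enough, functions of $d$ variables that are $C^m$ away from finitely many $C^s$ graphs have optimal worst-case $L^2$ error
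\[
\bigl(N(r+1)\bigr)^{-\alpha},\qquad \alpha=\min\Bigl\{\frac md,\frac{s}{2d-2}\Bigr\},
\]
up to logarithmic factors (Theorem~\ref{thm:rates}); here $\alpha=m$ if $d=1$. So the order rises from $\alpha$ to $2\alpha$ as folds are added, and no amount of monotone depth raises it. The construction for $r=0$ answers the three questions of \cite{DMR} for this class of functions.

Several ingredients have precedents. The growth law $N^{\Theta(\log N)}$ occurs for parametric and time-dependent shortest paths \cite{Gusfield,Carstensen,FHS}, and we borrow the idea of splitting a chain in half from that piecewise-linear setting. To handle analytic layers, including layers with critical points, we combine it with a bounded distortion argument of the kind used in one-dimensional dynamics \cite{MS}. Our constructions add a quantity, use it, and subtract it again, as in the register programs of Ben-Or and Cleve \cite{BC}. Our use of folds to store data is a form of bit extraction \cite{BMM,Yarotsky}, and our counting of sign patterns follows \cite{GJ,BMM}.

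Section~\ref{sec:nets} defines the networks. Section~\ref{sec:example} shows that monotone layers can produce quasi-polynomial frequencies. Section~\ref{sec:general} bounds the variation and entropy of general networks. Section~\ref{sec:rates} derives the optimal rates, and Section~\ref{sec:conclusions} concludes.

\section{Fourier Residual Networks}\label{sec:nets}

Let $Q=[-1,1]^d$. A Fourier residual network of depth $L$ is a function $F=f_L$ given by
\[
f_0=0,\qquad f_\ell(x)=f_{\ell-1}(x)+g_\ell(x)+h_\ell(f_{\ell-1}(x)),\qquad \ell=1,\dots,L.
\]
Here $g_\ell$ is a finite sum of \emph{input neurons} $a\sin(\omega\cdot x)+a'\cos(\omega\cdot x)$ with $\omega\in\R^d$, and $h_\ell$ is a finite sum of \emph{feedback neurons} $a\sin\omega y+a'\cos\omega y$ with $\omega\in\R$. The \emph{weights} are the amplitudes $a,a'$ and the components of the frequencies $\omega$. As in the constructions of \cite{DMR}, the width may vary between layers.

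\begin{definition}
Layer $\ell$ is \emph{monotone} if $1+h_\ell'\ge0$ on $\R$, and a \emph{fold} otherwise. For $2\le N\le M$ and $0\le r\le N$, let $\cF_d(N,r,M)$ be the set of networks with at most $N$ neurons in total, at most $r$ folds, and all weights in $[-M,M]$.
\end{definition}

Empty layers can be deleted, so we may assume $L\le N$. Every $F\in\cF_d(N,r,M)$ satisfies $|F|\le2M^2$. Any layer with $|h_\ell'|\le1$ is monotone. This includes invertible residual layers in the sense of \cite{Behrmann}, as well as the sharpening layer of \cite{DMR}.

The letters $c,C$ denote positive constants that may change from line to line. We write $\TV(F)$ for the total variation on $[-1,1]$.

\section{A Motivating Example: High Frequencies from Monotone Layers}\label{sec:example}

If the input entered only the first layer, monotone layers could create no new oscillations. Our first result shows that reading the input repeatedly changes this.

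\begin{theorem}\label{thm:cos}
There is an absolute constant $c>0$ such that, for all sufficiently large $N$ and all $0\le\omega\le N^{c\log N}$, some $F\in\cF_1(N,0,N)$ satisfies
\[
|F(x)-\cos\omega x|\le2^{-N^{1/9}},\qquad x\in[-1,1].
\]
Its amplitudes are bounded by an absolute constant.
\end{theorem}

A scalar state has no room for intermediate results. We therefore work with groups of layers that add a function of $x$ to whatever the state already holds.

\begin{definition}
Let $X\subset Q$ and $p\colon X\to\R$. An \emph{$(R,\eta)$-adder for $p$} is a sequence of layers that, for every $x\in X$, maps each state $y\in[-R,R]$ to within $\eta$ of $y+p(x)$.
\end{definition}

A sum of input neurons has an exact adder consisting of one monotone layer. To build other adders we use the partial sums of the series for $\arcsin(\sin y)$,
\[
\vartheta_n(y)=\sum_{k=0}^{n-1}\binom{2k}{k}\frac{\sin^{2k+1}y}{4^k(2k+1)} .
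\]
This is a sum of $n$ neurons with frequencies below $2n$. The coefficients above are positive, and $\sum_{k\ge0}\binom{2k}k4^{-k}t^{2k}=(1-t^2)^{-1/2}$. Hence
\begin{equation}\label{eq:theta}
|\vartheta_n|\le\frac\pi2\ \text{ and }\ |\vartheta_n'|\le1\ \text{ on }\R,\qquad
|\vartheta_n(y)-y|\le\frac\pi2(\sin1)^{2n}\ \text{ for }|y|\le1 .
\end{equation}

\begin{lemma}\label{lem:scale}
Let $R\ge1$, $0<\eta\le1$ and $\lambda=2^{\pm j}$. There are $j$ monotone layers that map $y$ to within $\eta$ of $\lambda y$ whenever $|y|,|\lambda y|\le R$. Their widths and frequencies are $O(j+\log(2R/\eta))$, and their amplitudes are $O(R)$.
\end{lemma}

\begin{proof}
Put $\iota(y)=2R\,\vartheta_n(y/2R)$. By \eqref{eq:theta}, the layers $y+\iota(y)$ and $y-\iota(y)/2$ are monotone. On $[-2R,2R]$ they double and halve the state, with error at most $\pi R(\sin1)^{2n}$. Repeat one of them $j$ times, with $n$ chosen so that $2^j\pi R(\sin1)^{2n}\le\eta$.
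\end{proof}

The next lemma applies an arbitrary, possibly oscillatory, function to $p$ without creating a fold.

\begin{lemma}\label{lem:gate}
Let $\Lambda$ be a sum of $K$ feedback neurons, and let $\Omega\ge1$ bound both its amplitudes and $\sup_\R|\Lambda'|$. Suppose $|p|,|\Lambda(p)|\le R-1$ on $X$. Let $0<\eta\le1$, and let $\delta$ be the largest power of two not exceeding $\eta/(8R\Omega)$. Then an $(R,\eta)$-adder for $\Lambda(p)$ can be built from one $(R,\delta^2)$-adder for $p$, one for $-p$, and $K+O(\log^2\delta^{-1})$ further neurons. The further layers are monotone and have amplitudes $O(R)$.
\end{lemma}

\begin{proof}
Starting from $|y|\le R$, compute
\[
y_1\approx\delta y,\quad y_2\approx y_1+p,\quad y_3=y_2+\delta\Lambda(y_2),\quad y_4\approx y_3-p,\quad y_5\approx y_4/\delta,
\]
each approximation having error at most $\delta^2$. The first and last come from Lemma~\ref{lem:scale} with range $3R$. The middle layer is monotone because $\delta\Omega\le1$.

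We have $|y_2-p|\le2\delta R$, so $|\Lambda(y_2)-\Lambda(p)|\le\eta/4$ and $|y_3|\le R$. Moreover $|y_4/\delta-y-\Lambda(y_2)|\le3\delta$. All states thus lie in the required ranges, and $|y_5-y-\Lambda(p)|\le\eta/4+4\delta\le\eta$.
\end{proof}

\proofof{thm:cos}
Fix $R\ge3$. Let $K=\lfloor N^{1/8}\rfloor$ and $D=\lfloor\frac18\log_2N\rfloor$, and choose $c$ so that $N^{c\log N}\le K^D$. Put $p_j=\cos(K^{j-D}\omega x)$. The functions $\pm p_0$ have exact adders, and $p_j=T_K(p_{j-1})$, where $T_K$ is the Chebyshev polynomial.

We build $(R,\eta_j)$-adders for $\pm p_j$, with $\eta_D=2^{-K}$. By \eqref{eq:theta}, the function $\Lambda=T_K\circ\vartheta_n$ is within $\eta_j/2$ of $T_K$ on $[-1,1]$ for some $n=O(K+\log\eta_j^{-1})$. It is a trigonometric polynomial of degree $O(Kn)$, and we may take $\Omega=C^K$. Lemma~\ref{lem:gate}, applied to $\pm\Lambda$ with tolerance $\eta_j/2$, calls for adders for $\pm p_{j-1}$ with
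\[
\log\eta_{j-1}^{-1}\le2\log\eta_j^{-1}+CK .
\]
Hence $\log\eta_j^{-1}=O(2^DK)=O(N^{1/4})$ for all $j$, and each use of the lemma costs $O(N^{1/2})$ neurons. There are fewer than $2^D$ uses. The adder for $p_D=\cos\omega x$ therefore has $O(N^{5/8})$ neurons, frequencies $O(N^{3/8})$, amplitudes $O(R)$, and no folds. Apply it to the state $0$. \qed

\section{Generalization: Networks with Any Number of Folds}\label{sec:general}

In the construction above, doubling the depth multiplies the frequency by a power of $N$. We now show that monotone layers can never do better, and that one fold is worth about one such doubling.

\begin{theorem}\label{thm:tv}
There are absolute constants $c,C>0$ such that every $F\in\cF_1(N,r,M)$ satisfies
\[
\TV(F)\le M^{C(r+\log N)} .
\]
For sufficiently large $N$ and every $0\le r\le N$, some $F\in\cF_1(N,r,N)$ has $\TV(F)\ge N^{c(r+\log N)}$.
\end{theorem}

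\begin{theorem}\label{thm:entropy}
Let $\mu$ be a probability measure on $Q$ and let $0<\varepsilon\le1$. Then $\cF_d(N,r,M)$ can be covered by $K$ balls of radius $\varepsilon$ in $L^2(\mu)$, where
\[
\log K\le C\,N\,(r+\log^2N)\log(M/\varepsilon)
\]
and $C$ depends only on $d$.
\end{theorem}

A monotone network of depth $L$ can be sensitive to the $L$th digit of a weight, so Theorem~\ref{thm:entropy} does not follow from rounding the weights. It says that, when $M$ and $1/\varepsilon$ are polynomial in $N$, such a network nevertheless carries only $O(\log^3N)$ bits per neuron.

Before the proofs we record a consequence for the nowhere differentiable Weierstrass function $W_\gamma(x)=\sum_{k\ge0}2^{-\gamma k}\cos(2^k\pi x)$. With weights at most $N$, monotone networks approximate it spectrally, that is, faster than every power of $N$, but not exponentially.

\begin{corollary}
For $0<\gamma<1$ there are $c,C>0$ such that, for sufficiently large $N$,
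\[
N^{-C\log N}\le\inf_{F\in\cF_1(N,0,N)}\|W_\gamma-F\|_{L^2(-1,1)}\le N^{-c\log N}.
\]
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:cos}, the last $\Lambda$ may be multiplied by any number in $[-1,1]$. We can thus add, one after another, the $O(\log^2N)$ terms of $W_\gamma$ whose frequencies that theorem allows. Each costs $O(N^{5/8})$ neurons. This gives the upper bound.

For the lower bound, let $V=N^{C\log N}$ be the bound of Theorem~\ref{thm:tv}. Integration by parts gives
\[
\|W_\gamma-F\|_{L^2}\ge\int_{-1}^1(W_\gamma-F)\cos(2^k\pi x)\,dx\ge2^{-\gamma k}-\frac{V}{2^k\pi}.
\]
Take the least $k$ with $2^{(1-\gamma)k}\ge V$.
\end{proof}

Both theorems rest on one observation. For fixed $x$, a composition of monotone layers is nearly affine in the state between certain breakpoints, and the numbers of breakpoints \emph{add} under composition. The composition therefore has a short description. We compute these descriptions by merging adjacent groups of layers in $O(\log N)$ rounds, and then follow their dependence on $x$ and on the weights.

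\paragraph{Notation.}
In this section $n\ge M$ is an integer larger than a constant depending on $d$. A quantity is \emph{moderate} if it is at most $n^C$, with $C$ depending only on $d$. We put
\[
X_\ell=[-3(\ell+1)M^2,\,3(\ell+1)M^2],\qquad R=3(N+1)M^2,\qquad \sigma=2^{-n^4},\qquad E=\sigma^{-N}.
\]

\subsection{Polynomial layers and bounded distortion}

Replace every sine and cosine by its Taylor polynomial of degree $k$, obtaining $\tilde g_\ell$ and $\tilde h_\ell$. We choose $k$ even, moderate, and so large that $g_\ell$, $h_\ell$ and $h_\ell'$ change by at most $\sigma$ for $x\in Q$, $|y|\le R$ and all admissible weights. Define
\[
\psi_\ell(y)=y+\tilde g_\ell(x)+\tilde h_\ell(y)+(j_\ell+1)\sigma y+\frac{\sigma\,y^{k+1}}{(k+1)R^k},
\]
where $j_\ell\in\{1,\dots,k\}$ is arbitrary for now.

On $[-R,R]$, the map $\psi_\ell$ differs from the original layer by at most $n^C\sigma$. It sends $X_{\ell-1}$ into $X_\ell$. The original layers are $M^5$-Lipschitz in the state, so
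\begin{equation}\label{eq:polynet}
|\psi_L\circ\dots\circ\psi_1(0)-F(x)|\le NM^{5N}n^C\sigma\le2^{-n}.
\end{equation}
We have $|\psi_\ell'|\le2M^5$ on $[-R,R]$, and for a monotone layer also $\psi_\ell'\ge\sigma$ there.

Consider a monotone layer. The polynomial $\psi_\ell'$ has degree $k$ and does not involve $x$. Its leading coefficient is $\sigma R^{-k}$, so its complex zeros $\zeta_1,\dots,\zeta_k$ have modulus at most $2^{n^C}$. By Markov's inequality and Taylor's formula,
\[
|\psi_\ell'(z)-\psi_\ell'(y)|\le2M^5\bigl(e^{k^2|z-y|/R}-1\bigr),\qquad y\in[-R,R],\ z\in\mathbb C .
\]
Hence each zero is at distance at least $\sigma^2$ from $[-R,R]$.

Let $Z_1,\dots,Z_k$ be any real numbers with $|Z_i-\Re\zeta_i|\le\sigma^2$. Put $A=10^6kN$. The \emph{grid} of the layer is the list of points
\[
Z_i\pm\sigma^2\bigl((1+1/A)^t-1\bigr),\qquad1\le i\le k,\quad t=0,1,\dots,t_0 .
\]
Here $t_0$ is moderate, independent of the weights, and so large that for each $i$ these points extend beyond both ends of $[-R,R]$. If an interval $J\subset[-R,R]$ has no grid point in its interior, then
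\begin{equation}\label{eq:whitney}
|J|\le\frac{\dist(J,Z_i)+\sigma^2}{A}\le\frac{3\dist(J,\zeta_i)}{A}\qquad\text{for every }i.
\end{equation}

A \emph{block} is a composition $\Phi=\psi_b\circ\dots\circ\psi_a$ of consecutive monotone layers, with domain $X_{a-1}$. Let $\Phi^-\colon\R\to X_{a-1}$ be its inverse, extended continuously by constants outside the range. For the empty composition this is the nearest-point projection. Adjacent blocks satisfy $(\Phi_2\circ\Phi_1)^-=\Phi_1^-\circ\Phi_2^-$. The maps $\Phi^-$, and all compositions of consecutive layers on their domains, are $E$-Lipschitz.

The \emph{breakpoints} of $\Phi$ are the points $(\psi_{\ell-1}\circ\dots\circ\psi_a)^-(v)$, where $a\le\ell\le b$ and $v$ runs through the grid of layer $\ell$. They are listed with multiplicity, their number is moderate, and they include both ends of the domain. The intervals between consecutive breakpoints are the \emph{cells}.

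\begin{lemma}\label{lem:distortion}
Let $I$ be a cell of a block $\Phi$, with midpoint $y_0$ and length $w>0$. Then $|\Phi'(z)/\Phi'(y_0)-1|\le10^{-3}$ for all complex $z$ with $|z-y_0|\le100w$.
\end{lemma}

\begin{proof}
We prove the bound by induction for each initial part $\Psi=\psi_{\ell-1}\circ\dots\circ\psi_a$ of $\Phi$. Suppose it holds for $\Psi$ and all shorter initial parts, and let $J=\Psi(I)$. Then $|J|\ge0.999\,w\Psi'(y_0)$ and $|\Psi(z)-\Psi(y_0)|\le200|J|$. No grid point of layer $\ell$ is interior to $J$. By \eqref{eq:whitney}, each factor in
\[
\frac{\psi_\ell'(\Psi(z))}{\psi_\ell'(\Psi(y_0))}=\prod_{i=1}^k\Bigl(1+\frac{\Psi(z)-\Psi(y_0)}{\Psi(y_0)-\zeta_i}\Bigr)
\]
is within $600/A$ of $1$. By the chain rule, the derivative ratio of $\psi_\ell\circ\Psi$ is a product of at most $kN$ such factors. It is therefore within $e^{600kN/A}-1<10^{-3}$ of $1$.
\end{proof}

\subsection{Tables of monotone blocks}

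The \emph{$q$-table} of a block $\Phi$ consists of its sorted breakpoints $\beta_0\le\beta_1\le\cdots$ and the values
\[
\Phi\bigl(\beta_i+\tfrac jq(\beta_{i+1}-\beta_i)\bigr),\qquad0\le j\le q,
\]
for every cell. An \emph{accurate $q$-table} is any vector within $2^{-10q}$ of it in each entry.

An \emph{operation} is a map between Euclidean spaces that evaluates the signs of a list of test polynomials and then applies a polynomial map determined by those signs. The dimensions, the number of tests and all degrees must be moderate. Sorting is an operation, and so is running moderately many operations side by side. The operations below do not depend on $x$ or on the weights, which enter only through their arguments.

\begin{lemma}\label{lem:evaluate}
Let $q\ge100\log_2E$ be moderate. From an accurate $q$-table of $\Phi$ and a number $y\in\R$, a bounded number of operations compute $\Phi(\bar y)$ and $\Phi^-(y)$ to within $2^{-q/4}$. Here $\bar y$ is the projection of $y$ onto the domain. In the computation of $\Phi(\bar y)$, only moderately many different polynomial maps occur.
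\end{lemma}

\begin{proof}
Put $\eta=2^{-10q}$, and mark quantities read from the table with a tilde. Call a cell \emph{short} if its tabulated length satisfies $\tilde w\le2^{-q/2}$, and \emph{long} otherwise.

For a long cell with midpoint $y_0$, put $u(t)=\Phi(y_0+20wt)$, so that the cell corresponds to $|t|\le1/40$. By Lemma~\ref{lem:distortion}, $|u|,|u'|\le CE$ on the disk $|t|\le5$. Let $P$ be the polynomial of degree at most $q$ that interpolates the tabulated values at $t_j=(j/q-1/2)/20$. Its coefficients are fixed linear combinations of table entries. On $|t|\le1$, Hermite's remainder formula bounds the error of exact interpolation by $CE4^{-q}$. On the same disk, the moduli of the Lagrange basis polynomials sum to at most $(41q)^q/q!\le2^{7q}$. Hence
\begin{equation}\label{eq:interp}
|P(t)-u(t)|\le CE4^{-q}+2^{7q}\eta\le2^{-q},\qquad|t|\le1 .
\end{equation}

\emph{Evaluation.} Compute $\bar y$. By comparing it with the tabulated breakpoints, find a cell within $\eta$ of it. If the cell is short, return the tabulated value at its left end, with error at most $CE2^{-q/2}$. If it is long, find by comparisons a power of two $\lambda$ with $1/2\le\lambda\tilde w\le1$, and return $P(\tilde t)$, where
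\[
\tilde t=\frac{\bar y-\tilde y_0}{20}\,\lambda\sum_{i=0}^q(1-\lambda\tilde w)^i .
\]
This number is within $C2^{-q}$ of $(\bar y-y_0)/20w$, so the error is at most $CE2^{-q}$. There are moderately many choices of the cell and of $\lambda$.

\emph{Inversion.} Compare $y$ with the tabulated values at the breakpoints. If it lies below the first or above the last, return the corresponding end of the domain, with error at most $E\eta$. Otherwise we find a cell whose image is within $\eta$ of $y$. If the cell is short, return its tabulated left end.

If it is long, put $\rho=u'(0)\ge2^{-q/2}/E$. Lemma~\ref{lem:distortion} and \eqref{eq:interp} give $|P(t)-y-\rho t|\le\rho/20$ for $|t|\le1$. Thus $|P'(0)-\rho|\le\rho/20$. Find by comparisons a power $\lambda$ of $1.1$ with $1\le\lambda P'(0)<1.1$. Then
\[
G(t)=t-\lambda(P(t)-y)
\]
satisfies $|G|\le1/2$ on the unit disk. By Rouch\'e's theorem, $P-y$ has exactly one zero $t_*$ in that disk, and it is real. Lagrange's inversion formula gives
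\[
t_*=\sum_{i\ge1}\frac1i\,[t^{i-1}]\,G(t)^i ,
\]
where the bracket extracts a coefficient. The $i$th term is at most $2^{-i}$ in modulus, and is a polynomial of degree at most $i$ in $y$ and the table entries. Let $\tilde t$ be the sum of the first $q$ terms, and return $\tilde y_0+20\tilde w\tilde t$. We have $|u(t_*)-y|\le2^{-q}$, and $u'\ge19w/E$ on $[-1,1]$. The error is therefore at most $CE2^{-q}$.

In every case the error is at most $CE2^{-q/2}\le2^{-q/4}$.
\end{proof}

\begin{lemma}\label{lem:merge}
Let $q$ be as in Lemma~\ref{lem:evaluate} and divisible by $100$. From accurate $q$-tables of adjacent blocks $\Phi_1,\Phi_2$, a bounded number of operations compute the $(q/100)$-table of $\Phi_2\circ\Phi_1$ to within $2^{-q/8}$. The same holds for the $(q/100)$-table of $\Phi_1$ alone.
\end{lemma}

\begin{proof}
The breakpoints of $\Phi_2\circ\Phi_1$ are those of $\Phi_1$, together with the images under $\Phi_1^-$ of those of $\Phi_2$. Compute them side by side using Lemma~\ref{lem:evaluate}, and sort them. Sorting does not increase the maximum error. Form the nodes of each cell, and apply $\Phi_1$ and then $\Phi_2$ to all of them, again by Lemma~\ref{lem:evaluate}. The error is at most $CE^22^{-q/4}\le2^{-q/8}$. For a single block, only the nodes and values need recomputing.
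\end{proof}

These lemmas give a way to evaluate the network in two stages. Put $H=\lceil\log_2N\rceil$ and $q_i=100^{H-i+1}\log_2E$ for $0\le i\le H$. All $q_i$ are moderate.

\emph{The merging stage.} The $q_0$-tables of the individual monotone layers are computed exactly, in a bounded number of operations, from their grids and coefficients. In round $i=1,\dots,H$, we pair adjacent blocks within each maximal run of monotone layers and use Lemma~\ref{lem:merge} to compute their $q_i$-tables. The error is at most $2^{-12q_i}$, so these tables are accurate, with room to spare. After $O(\log N)$ operations, each run is a single block.

\emph{The final pass.} Starting from the state $0$, we go through the at most $r+1$ runs and $r$ folds in order. A run is evaluated by Lemma~\ref{lem:evaluate}. A fold is evaluated by projecting onto its domain and applying $\psi_\ell$. This takes $O(r+1)$ operations. Each error is at most $2^{-q_H/4}=E^{-25}$ and is later amplified by at most $E$. By \eqref{eq:polynet}, the result is within $2^{1-n}$ of $F(x)$.

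\subsection{Total variation}

\noindent{\bf Proof of Theorem \ref{thm:tv}.}
\step{1}{A piecewise polynomial approximation}
Fix the network, and take $j_\ell=1$ and $Z_i=\Re\zeta_i$. The grids are then constant in $x$, and the coefficients of the $\psi_\ell$ are polynomials in $x$ of degree at most $k$.

Suppose that, on an interval of $x$, the arguments of an operation are polynomials of moderate degree. Splitting at the zeros of the tests gives moderately many subintervals, some of them points. On each, the results are polynomials of moderate degree. The same is true after any bounded number of operations.

To keep degrees from accumulating, we reduce them after forming the initial tables, after each merging round, and after each run or fold of the final pass. At these times all retained quantities are bounded by $2E$. Let $P$ be such a quantity, of degree at most $D$ on an interval $J$. Markov's inequality gives $|P^{(j)}|\le2E(2D^2/|J|)^j$ on $J$. Cut $J$ into $D^2$ equal parts. On each part, the $j$th Taylor term about the midpoint is at most $2E/j!$. Truncation at degree $20q_0$ therefore changes $P$ by at most $2^{-12q_0}$. This keeps the tables accurate. In the final pass, the tables already have this degree and only the state is truncated.

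Each round or evaluation thus starts from polynomials of degree at most $20q_0$ and multiplies the number of intervals by at most $n^C$, always with the same $C$. We obtain a piecewise polynomial $\tilde F$ of moderate degree, with at most $n^{C(r+\log N)}$ pieces, such that $|F-\tilde F|\le2^{2-n}$. Since $|\tilde F|\le2M^2+1$, it follows that $\TV(\tilde F)\le n^{C(r+\log N)}$.

\step{2}{Passage to the network}
Compare the variations of $F$ and $\tilde F$ on a uniform mesh of spacing $\delta=2^{-\lfloor n/2\rfloor}$. This gives
\[
\TV(F)\le\TV(\tilde F)+2^{4-n}/\delta+2\delta\|F''\|_\infty .
\]
The chain rule gives $\|F''\|_\infty\le M^{CN}$. With $n=\lceil C'M^2\rceil$ and $C'$ large, the last two terms are at most $1$. This proves the upper bound.

\step{3}{The lower bound}
Take the network of Theorem~\ref{thm:cos} with $\lfloor N/2\rfloor$ neurons and the largest permitted $\omega$. It takes each value in $I=(-1/2,1/2)$ at least $N^{c\log N}$ times. Under the one-neuron fold $y\mapsto y+\sin Ny$, each value in $I$ has at least $N/4$ preimages in $I$. Append $\min\{r,\lfloor N/2\rfloor\}\ge r/3$ such folds. Every value in $I$ is now taken at least $N^{c\log N}(N/4)^{r/3}$ times. The total variation is the integral of the number of preimages, so the claim follows. \qed

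\subsection{Metric entropy}

We now let the weights vary. The grids then move with the zeros of $\psi_\ell'$, and we need formulas of low degree for those zeros. This is related to parallel root finding \cite{Neff}. We give a direct argument based on a product of the type introduced by Newman \cite{Newman}.

\begin{lemma}\label{lem:roots}
Let $U\ge2$, and let $k$ and $\log U$ be moderate. There are moderately many rational maps from $\R^k$ to $\R^k$, each of moderate degree, with the following property. Suppose the zeros of a real monic polynomial of degree $k$ have modulus at most $U$ and mutual distances at least $1/U$. Then one of the maps has positive denominator at its coefficient vector, and returns the real parts of the zeros, in some order, to within $1/U$.
\end{lemma}

\begin{proof}
For one of the $k^2$ rotations $\varrho=e^{\mathrm i\pi t/k^2}$, $0\le t<k^2$, all the differences $z_{ij}=\varrho(\zeta_i-\zeta_j)$ satisfy $|\Re z_{ij}|\ge|z_{ij}|/k^2$. Indeed, each unordered pair of zeros rules out at most one $t$. Fix this rotation. With $T=\lceil\log_22U\rceil$ and an integer $B$, put
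\[
\Pi(z)=\prod_{|t|\le T}(2^t+z)^B,\qquad\chi(z)=\frac{\Pi(z)}{\Pi(z)+\Pi(-z)} .
\]
Let $z=z_{ij}$ have positive real part. Every ratio $|2^t-z|^2/|2^t+z|^2$ is at most $1$. For $|z|\le2^t\le2|z|$ it is at most $1-4/(9k^2)$. Hence $\chi(z)=1+O(e^{-cB/k^2})$ for $B\ge k^2$. Also $\chi(-z)=1-\chi(z)$ and $\chi(0)=1/2$.

It follows that $\nu_i=\frac12+\sum_j\chi(z_{ij})$ is within $Cke^{-cB/k^2}$ of the rank of $\Re(\varrho\zeta_i)$ among these $k$ distinct numbers. Let $\mathcal L_1,\dots,\mathcal L_k$ be the Lagrange basis for the nodes $1,\dots,k$. For a suitable moderate $B$, the sum
\[
\sum_{i=1}^k\zeta_i\,\mathcal L_a(\nu_i)
\]
is within $1/U$ of the zero of rank $a$.

This sum is a quotient of two symmetric polynomials in the zeros, of moderate degree. The denominator can be taken to be $\prod_{i,j}(\Pi(z_{ij})+\Pi(-z_{ij}))^k$, which does not vanish at the given zeros. Both are polynomials of no larger degree in the coefficients. Multiplying by the conjugate denominator and taking real parts gives the required map, one for each rotation.
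\end{proof}

We also use the following form of Warren's theorem.

\begin{proposition}[\cite{Warren,GJ}]\label{prop:warren}
Any $T$ real polynomials of degree at most $D\ge1$ in $P$ variables realize at most $(8eDT)^P$ sign patterns in $\{-1,0,1\}^T$.
\end{proposition}

\proofof{thm:entropy}
Take $n=\lceil M+\log_2(1/\varepsilon)\rceil+C$ with $C$ a large integer.

\step{1}{Formulas for the grids}
Fix the layer and type of each neuron, and the positions of the folds. There are at most $C^N$ choices. The weights form a vector $\theta$ with at most $(d+2)N$ entries.

For a monotone layer, choose $j_\ell$ so that $|\psi_\ell'(\xi)|\ge\sigma/2$ at all $k-1$ zeros $\xi$ of $\psi_\ell''$. These zeros do not depend on $j_\ell$, and each rules out at most one of its $k$ values. The discriminant of the monic polynomial $G=R^k\psi_\ell'/\sigma$ then satisfies
\[
\prod_{i<j}|\zeta_i-\zeta_j|^2=k^k\prod_\xi|G(\xi)|\ge1 .
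\]
Since $|\zeta_i|\le2^{n^C}$, the mutual distances are at least $2^{-n^{C'}}$. So Lemma~\ref{lem:roots} applies with some $U\ge\sigma^{-2}$, and supplies the numbers $Z_i$.

Divide the networks into at most $n^{CN}$ subclasses according to all the choices made so far, including $j_\ell$ and the rational map for each layer. In one subclass, and for fixed $x$, the grid points and the coefficients of the $\psi_\ell$ are rational functions of $\theta$. They have moderate degree and a common denominator that is positive on the subclass.

\step{2}{Counting on a finite sample}
Fix a subclass and points $x_1,\dots,x_S\in Q$, and run the computation at all these points. The merging stage has $O(\log N)$ operations. Once the earlier signs are fixed, the tests of the next operation become, after clearing the denominator, at most $Sn^C$ polynomials in $\theta$ of degree at most $n^{C\log N}$. Applying Proposition~\ref{prop:warren} to each operation in turn, we find that the logarithm of the number of sign histories is at most
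\[
CN\log N\,(\log N\log n+\log S).
\]

Fix one history. Each of the $O(r+1)$ operations in the final pass selects one of moderately many polynomial maps. So, over all branches together, at most $Sn^{C(r+1)}$ tests and outputs can occur. Each has degree at most $n^{C(r+\log N)}$ in $\theta$. Add tests comparing every possible output with the multiples of $\varepsilon/4$ in $[-R,R]$. One more application of Proposition~\ref{prop:warren} bounds the logarithm of the number of sign patterns by
\[
CN\bigl((r+\log N)\log n+\log(S/\varepsilon)\bigr).
\]
Two networks with the same subclass, history and pattern differ by at most $\varepsilon/4+2^{2-n}<\varepsilon/2$ at every $x_i$. In all, there are at most
\begin{equation}\label{eq:groups}
\exp\bigl(CN(r+\log^2N)\log(MS/\varepsilon)\bigr)
\end{equation}
such groups of networks.

\step{3}{Passage to $L^2(\mu)$}
Let $F_1,\dots,F_K$, with $K\ge3$, be at mutual distance at least $\varepsilon$ in $L^2(\mu)$. Since $|F_i-F_j|\le4M^2$, the set where $|F_i-F_j|\ge\varepsilon/2$ has measure at least $\varepsilon^2/(32M^4)$. By a union bound, a random sample of size $S=\lceil64M^4\varepsilon^{-2}\log K\rceil$ meets all these sets with positive probability. For such a sample the $F_i$ lie in different groups, so \eqref{eq:groups} gives
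\[
\log K\le CN(r+\log^2N)\bigl(\log(M/\varepsilon)+\log\log K\bigr).
\]
This first shows that $\log K\le(M/\varepsilon)^C$, and then that the last term can be absorbed. A maximal separated family provides the centers of the cover. \qed

\section{Optimal Approximation of Piecewise-Smooth Functions}\label{sec:rates}

We now turn to discontinuous functions of several variables. The following class is close to that of \cite{PV}. It allows curved interfaces, corners and junctions.

\begin{definition}
Fix integers $d,m,s,J\ge1$. For $1\le j\le J$, let $\rho_j(x)=x_{k_j}-\gamma_j$, where $\gamma_j$ is a function of the other $d-1$ coordinates with $C^s$ norm at most $1$. For $\tau\in\{-1,1\}^J$, let $\|u_\tau\|_{C^m(Q)}\le1$. The class $\mathcal P$ consists of all functions given almost everywhere by
\[
f(x)=u_\tau(x),\qquad\tau=(\sgn\rho_1(x),\dots,\sgn\rho_J(x)).
\]
When $d=1$, the $\gamma_j$ are numbers in $[-1,1]$.
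\end{definition}

\begin{theorem}\label{thm:rates}
Let $\alpha=\min\{m/d,\,s/(2d-2)\}$, with $\alpha=m$ if $d=1$. There is $b_0=b_0(d,m,s,J)\ge1$ such that, for each fixed $b\ge b_0$, all sufficiently large $N$ and all $0\le r\le N$,
\begin{equation}\label{eq:rates}
c\,\bigl(N(r+\log^2N)\log N\bigr)^{-\alpha}
\le\sup_{f\in\mathcal P}\ \inf_{F\in\cF_d(N,r,N^b)}\|f-F\|_{L^2(Q)}
\le C\,\bigl(N(r_*+1)\bigr)^{-\alpha},
\end{equation}
where $r_*=\min\{r,N/\log N\}$. The constants depend only on $d,m,s,J,b$.

For $r=0$, the upper bound is attained by networks whose amplitudes are at most $C$ and whose frequencies do not depend on the $u_\tau$ or the $\gamma_j$. These networks satisfy, for every $x\in Q$,
\begin{equation}\label{eq:gibbs}
\min_{\tau\in\mathcal T(x)}u_\tau(x)-CN^{-\alpha}\le F(x)\le\max_{\tau\in\mathcal T(x)}u_\tau(x)+CN^{-\alpha},
\end{equation}
where $\mathcal T(x)=\{\tau:\tau_j\rho_j(x)\ge-CN^{-2\alpha}\text{ for all }j\}$.
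\end{theorem}

Away from thin strips around the interfaces, $\mathcal T(x)$ has one element and \eqref{eq:gibbs} is a uniform error bound. Inside the strips, $F$ stays between the values of the branches in $\mathcal T(x)$, up to the same error. In this sense there is no Gibbs overshoot.

\begin{remark}
The networks constructed in \cite{DMR} have at most one fold. For $d=1$, Theorem~\ref{thm:rates} improves their order from $m-1/2$ to $m$. It also shows that, with polynomially bounded weights and boundedly many folds, no depth gives a higher order.
\end{remark}

For the upper bound we assume $r=O(N/\log N)$ and allow $O(N)$ neurons and $O(r)$ folds, which means no folds when $r=0$. The functions below are defined on a set $X\subset Q$. They and $X$ may depend on $N$, $r$ and $f$, but implied constants may not.

Call a uniformly bounded function $p$ \emph{addable} if, for all fixed $R$ and $a$, both $p$ and $-p$ have $(R,N^{-a})$-adders with $O(N)$ neurons, $O(r)$ folds and weights $N^{O(1)}$. We use the following rules a bounded number of times.
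\begin{itemize}
\item[(i)] A uniformly bounded sum of $O(N)$ input neurons with weights $N^{O(1)}$ is addable. Sums of addable functions are addable, by concatenation. So is a function that, for every $a$, is within $N^{-a}$ of an addable one. By \eqref{eq:theta}, this includes the coordinates of $x$.
\item[(ii)] If $p$ is addable and $\Lambda$ is a uniformly bounded sum of $O(N)$ feedback neurons with weights $N^{O(1)}$, then $\Lambda(p)$ is addable, by Lemma~\ref{lem:gate}.
\item[(iii)] Bounded multiples and products of addable functions are addable. To see this, apply (ii) to multiples and squares of $R\vartheta_n(y/R)$ with $n=O(\log N)$, and polarize.
\end{itemize}

We also need an approximate sign function. Let
\[
\Lambda_K(y)=\int_0^y\cos^{2K+1}t\,dt\Big/\int_0^{\pi/2}\cos^{2K+1}t\,dt .
\]
This is an odd sum of $K+1$ neurons. It is bounded by $1$, and increasing and concave on $[0,\pi/2]$. Since $\cos t\le e^{-t^2/2}$ on that interval,
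\begin{equation}\label{eq:window}
|\Lambda_K(y)-\sgn\sin y|+|\Lambda_K'(y)|\le CKe^{-K\dist(y,\pi\Z)^2}.
\end{equation}
For large $N$ this gives $\Lambda_N\ge1-e^{-N^{1/4}}$ on $[N^{-1/3},1]$. By concavity, $\Lambda_N(y)\ge N^{1/4}y$ on $[0,N^{-1/3}]$. Let $S_a$ be the composition of $\lceil4a\rceil+1$ copies of $\Lambda_N$. Then
\begin{equation}\label{eq:sign}
|S_a|\le1,\qquad|S_a(y)-\sgn y|\le e^{-N^{1/4}}\quad\text{for }N^{-a}\le|y|\le1 .
\end{equation}
By (ii), $S_a(p)$ is addable whenever $p$ is.

Folds enter through the next lemma, which stores $Nr$ numbers along $N$ orbits of an expanding map.

\begin{lemma}\label{lem:lookup}
Let $r\ge1$, and let $v_{ij}\in[-1,1]$ for $0\le i<N$ and $0\le j<r$. Let $i(x),j(x)$ be indices in these ranges. If $\nu(x)=i(x)/N+j(x)/(Nr)$ is addable, then so is $v_{i(x)j(x)}$.
\end{lemma}

\begin{proof}
Fix $R$ and $a$. Let $\kappa$ be a power of two comparable to $N^{-a'}$, with $a'$ a large constant chosen at the end. Put $\omega=\kappa^{-2}$ and $\lambda=\omega^2$. In this proof, $\approx$ means equality up to $O(\kappa^2N^{C_0})$, where $C_0$ is absolute.

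\step{1}{Storing the numbers}
Let $\beta(w)=\frac12(1+\Lambda_K(w+\pi/2))$. By \eqref{eq:window}, some $K=O(\log N)$ gives $|\beta-1|,|\beta'|\le\lambda^{-2}$ on $[-1,1]$ and $|\beta|\le\lambda^{-2}$ on $[2,4]$. The layer
\[
T(w)=w+\omega\,\beta(w)\sin\omega w
\]
has $O(\log N)$ neurons. Each point $w_0\in(2\pi/\omega)\Z$ with $|w_0|\le1/2$ is fixed by $T$, and $T'=\lambda+O(1)$ within distance $10/\lambda$ of it. Hence $T$ maps the interval of radius $2/\lambda$ about $w_0$ onto a set containing $[-1,1]$.

By taking successive preimages, we find $\xi_i\in[-1,1]$ such that $\xi_i,T(\xi_i),\dots,T^r(\xi_i)$ all lie in such intervals and
\[
T^{j+1}(\xi_i)=\kappa v_{ij}+O(\kappa^2),\qquad0\le j<r .
\]
Consider a state
\begin{equation}\label{eq:marker}
\xi_i+\lambda^{-j-1}t,\qquad t\approx3+\kappa y,\qquad|y|\le R .
\end{equation}
Up to time $j$, its orbit stays within $4/\lambda$ of that of $\xi_i$. The deviation is thus multiplied by $\lambda+O(1)$ in each of the first $j+1$ iterations. At time $j+1$ the state is $\approx3+\kappa(y+v_{ij})$. It now lies in $[2,4]$, and each further iteration moves it by at most $\omega\lambda^{-2}$. So $r$ copies of $T$ send \eqref{eq:marker} to a state $\approx3+\kappa(y+v_{ij})$, whatever $j$ is.

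\step{2}{Exponentially small offsets}
To produce \eqref{eq:marker} we use $\varphi(z)=z-\sin z$, a shifted and rescaled form of the iteration of \cite{DMR}. Let $k$ be the least integer with $3^{k-1}\ge N^2$. Since $\varphi(z)\le z^3/6$ for $z\ge0$, the $k$th iterate satisfies $\varphi^k(1)\le6^{-N^2}$. Also $\varphi^k(\pi)=\pi$. For large $N$ there are therefore points $z_j\in[1,\pi]$ with
\[
\varphi^k(z_j)=6\pi N\lambda^{-j-1},\qquad0\le j<r .
\]
Put $\Gamma=\log\varphi^k$. Because $\varphi(z)/z^3$ is analytic and positive on $[0,2\pi]$, the map $\zeta\mapsto\log\varphi(e^\zeta)$ has bounded first and second derivatives on $(-\infty,\log2\pi]$. It also preserves this half-line. Hence $|\Gamma'|,|\Gamma''|\le C^k\le N^{C}$ on $[1/2,4]$, with absolute constants. Convexity of $\varphi^k$ on $[0,\pi]$ gives $\Gamma'(z_j)\ge1/\pi$. Taylor's formula now shows that
\begin{equation}\label{eq:offset}
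z\approx z_j+\frac{\kappa y}{3\Gamma'(z_j)}\quad\Longrightarrow\quad\frac{\varphi^k(z)}{2\pi N}=\lambda^{-j-1}t\ \text{ with }\ t\approx3+\kappa y,
\end{equation}
after increasing $C_0$.

\step{3}{Assembling the adder}
Values $a_l$ and derivatives $a_l'$ can be prescribed at the nodes $t_l=2\pi l/n$ by the trigonometric polynomial
\[
\sum_{l=0}^{n-1}\bigl(a_l+a_l'\sin(t-t_l)\bigr)\Bigl(\frac{\sin(n(t-t_l)/2)}{n\sin((t-t_l)/2)}\Bigr)^2
\]
of degree at most $n$. We use this twice, after rescaling. In both cases the data are bounded, so the second derivative is at most an absolute power of $N$. Starting from $|y|\le R$, apply the following layers.
\begin{enumerate}
\item Scale by $\kappa$ and add $\nu$, obtaining $i/N+j/(Nr)+\kappa y+O(\kappa^2)$.
\item Apply a layer with $O(r)$ neurons and $1/N$-periodic feedback that sends each $j/(Nr)$ to $z_j/(2\pi N)$ with slope $1/(6\pi N\Gamma'(z_j))$. The state becomes $i/N+z/(2\pi N)$, with $z$ as in \eqref{eq:offset}.
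\item Apply the monotone layer $w\mapsto\varphi(2\pi Nw)/(2\pi N)$ a total of $k$ times. The state becomes $i/N+\lambda^{-j-1}t$.
\item Apply a layer with $O(N)$ neurons and $1$-periodic feedback that sends each $i/N$ to $\xi_i$ with slope $1$. Since $\lambda^{-1}\le\kappa^2$, the state now has the form \eqref{eq:marker}.
\item Apply $r$ copies of $T$, subtract $3$, and scale by $1/\kappa$.
\end{enumerate}
The result is $y+v_{ij}+O(\kappa N^{C_0})$, so we take $a'>a+C_0$. Apart from the adder for $\nu$, we used at most $r+2$ folds and $O(N+r\log N)=O(N)$ neurons. The same construction applies to $-v_{ij}$.
\end{proof}

\proofof{thm:rates}
In Steps 1--3 we keep the conventions above and put $\varepsilon=(N(r+1))^{-\alpha}$.

\step{1}{Smooth functions}
Let $u$ depend on $k\ge1$ coordinates and have $C^m$ norm at most $1$. We claim that, on a suitable $X$, it is within $C(N(r+1))^{-m/k}$ of an addable function.

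If $r=0$, take $X=Q$. Extend $u$ to a $C^m$ function of period $4$ in each coordinate, and use Jackson's theorem and (i).

If $r\ge1$, let $K=\lfloor(Nr)^{1/k}\rfloor$ and cut each of the $k$ coordinate intervals into $K$ equal parts. For a coordinate $x_l$, write
\[
\phi_l=\pi K(x_l+1)/2=\pi i_l+\pi/2+t_l,\qquad i_l\in\{0,\dots,K-1\},\quad|t_l|\le\pi/2 .
\]
Exclude from $X$ the points where $|\sin\phi_l|<N^{-4\alpha}$. They have measure $O(\varepsilon^2)$. By \eqref{eq:sign}, the function $\varsigma_l=\sgn\sin\phi_l$ is addable on $X$.

Let $\Theta$ be a fixed smooth $2\pi$-periodic function that equals the identity on $[-\pi/2,\pi/2]$. Truncating its Fourier series shows that $\Theta(\phi_l\pm\pi/2)$ is addable. So is
\[
t_l=\tfrac12(1+\varsigma_l)\,\Theta(\phi_l-\pi/2)+\tfrac12(1-\varsigma_l)\,\Theta(\phi_l+\pi/2).
\]
It follows that $i_l/K$ is addable, and hence so is the normalized cube number $\nu=(Nr)^{-1}\sum_{l=1}^ki_lK^{l-1}$. By Lemma~\ref{lem:lookup}, each Taylor coefficient of $u$ of order below $m$, taken at the center of the cube containing $x$, is addable. The offsets from that center are $2t_l/(\pi K)$. By (i) and (iii), the local Taylor polynomial is addable. Its error is $O(K^{-m})$, as claimed.

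\step{2}{Joining the branches}
Apply Step 1 to the $u_\tau$ and, with $s$ in place of $m$, to the $\gamma_j$. For $d=1$ the $\gamma_j$ are constants and are addable already. We get addable functions with $|\tilde u_\tau-u_\tau|\le C\varepsilon$ and $|\tilde\rho_j-\rho_j|\le C\varepsilon^2$ on a common set $X$. With $S=S_{4\alpha}$, the function
\[
\tilde f=\sum_\tau\tilde u_\tau\prod_{j=1}^J\frac{1+\tau_jS(\tilde\rho_j/4)}2
\]
is addable. The products are nonnegative and sum to $1$. By \eqref{eq:sign}, a product is at most $e^{-N^{1/4}}$ if $\tau_j\rho_j(x)<-C\varepsilon^2$ for some $j$. So $\tilde f(x)$ is within $C\varepsilon$ of a convex combination of the remaining values $u_\tau(x)$. In particular, $|\tilde f-f|\le C\varepsilon$ on $X$ outside the strips $|\rho_j|\le C\varepsilon^2$, which have measure $O(\varepsilon^2)$.

\step{3}{The network}
Apply an adder for $\tilde f$, with tolerance at most $\varepsilon$, to the state $0$. If $r=0$, then $X=Q$, and we obtain both the $L^2$ error $C\varepsilon$ and \eqref{eq:gibbs}. In this case only bounded periodic trigonometric polynomials and Lemma~\ref{lem:gate} with fixed ranges were used. The amplitudes are therefore bounded. The $u_\tau$ and $\gamma_j$ enter only through amplitudes of input neurons.

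If $r\ge1$, we must also control the output outside $X$. It is bounded by $N^{O(1)}$ everywhere. Append the layer
\[
y\mapsto y-B\sin(y/B)+3\vartheta_n(y/3),
\]
with $n=O(\log N)$ and $B$ a sufficiently large power of $N$. This changes the output by $O(\varepsilon)$ on $X$ and makes it uniformly bounded on $Q$. Since $|Q\setminus X|=O(\varepsilon^2)$, the $L^2$ error is again $O(\varepsilon)$.

To meet the exact budgets, run the construction with $\lfloor N/C\rfloor$ and $\lfloor r_*/C\rfloor$ in place of $N$ and $r$. This proves the upper bound in \eqref{eq:rates}.

\step{4}{The lower bound}
Place $K^d$ disjoint smooth bumps of width comparable to $1/K$ and height $cK^{-m}$ in $Q$. By the Varshamov--Gilbert lemma, there are $e^{cK^d}$ subsets of the bumps, any two of which differ in a fixed fraction of them. The corresponding sums belong to $\mathcal P$ and are $cK^{-m}$ apart in $L^2$.

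For $d\ge2$, do the same with $K^{d-1}$ bumps of height $cK^{-s}$ in an interface $\gamma$. The indicator functions of the sets $\{x_d>\gamma\}$ give $e^{cK^{d-1}}$ members of $\mathcal P$ that are $cK^{-s/2}$ apart in $L^2$. Thus, for small $\delta$, covering $\mathcal P$ by balls of radius $2\delta$ takes at least $\exp(c\delta^{-1/\alpha})$ balls.

If the supremum in \eqref{eq:rates} is below $\delta$, then Theorem~\ref{thm:entropy} provides such a cover, and so
\[
c\,\delta^{-1/\alpha}\le CN(r+\log^2N)\log(N^b/\delta).
\]
This fails for $\delta=c'(N(r+\log^2N)\log N)^{-\alpha}$ when $c'$ is small and $N$ is large. \qed

\section{Conclusions}\label{sec:conclusions}

For Fourier residual networks with polynomially bounded weights, the depth in the standard complexity estimates can be replaced by the number of folds, up to logarithmic terms. Monotone layers resolve curved discontinuities without overshoot and generate quasi-polynomial frequencies. On the piecewise-smooth class considered here, however, they cannot improve on the classical order $\alpha$. With a sufficiently large polynomial weight bound, folds raise the order continuously from $\alpha$ to $2\alpha$.

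Several questions remain. The two sides of \eqref{eq:rates} differ by logarithmic factors. The networks with folds use large amplitudes and very precise weights, and we have not shown that they avoid overshoot. The bounds of Section~\ref{sec:general} rely on the state being scalar, and it is not clear what should replace the number of folds for vector states. Finally, all the results concern expressivity. We do not know whether a training algorithm can find the networks of Theorem~\ref{thm:rates}.

\end{document}
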